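# When the Predictor Hurts: Worst-Case Costs of Score-Optimal Diffusion Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Williams, Campbell, Doucet and Syed (2024) choose a diffusion schedule by minimising the Fisher divergence that a predictor leaves for a corrector to remove. We study how far this cost can be lowered by optimising both the schedule and the predictor. We consider variance-exploding diffusions with exact scores, a fixed range of positive noise levels, and data in a ball of radius $2\sqrt d$ in $\mathbb R^d$, with $d$ large.

With the identity predictor, the worst-case optimal cost of $T$ steps has order $d/T$. For $T\le d$, explicit Runge–Kutta predictors with boundedly many stages and bounded coefficients cannot improve this order, even when tuned to the data at every step. On our example, all consistent predictors of this kind cost at least a constant times $d$, on every such schedule. For a fixed method of order $q$ satisfying a non-degeneracy condition, the worst-case optimal cost has exact order $d^{2q+2}/T^{2q+1}$ once $T$ exceeds a constant multiple of $d$. A total cost of one therefore takes $\Theta(d)$ steps in the worst case with the identity, $\Theta(d^{4/3})$ with Euler's method, and $\Theta(d^{6/5})$ with Heun's.

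## 1 Introduction

A denoising diffusion model connects a data distribution $\mu$ on $\mathbb R^d$ to noise through the densities $p_\sigma=\mu*\mathcal N(0,\sigma^2I)$. The probability flow ODE (Song et al., 2021; Karras et al., 2022),
$$\frac{dx}{d\sigma}=-V_\sigma(x),\qquad V_\sigma=\sigma\nabla\log p_\sigma, \tag{1}$$
transports these densities to one another. A sampler visits finitely many noise levels. Between two levels it may apply a *predictor*, which approximates (1), and then a Langevin *corrector*.

Williams et al. (2024) measure the work left to the corrector by a weighted Fisher divergence, and select the schedule with the least total work. They consider the identity predictor and an Euler step of (1). They expect a well-tuned predictor to lower the cost, and observe that it does so on CIFAR-10.

Their theory gives a total cost of about $\Lambda^2/T$ as the number of steps $T$ grows, where $\Lambda$ is a path length. However, $\Lambda=0$ for every predictor consistent with (1). The theory thus leaves open what an ODE predictor gains, and how many steps are needed before the gain appears.

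We answer both questions in the worst case over bounded data, for exact scores and a fixed noise range. The table gives orders of magnitude for large $d$, with the schedule optimised for each distribution.

| Predictor | Cost, $T\le d$ | Cost, $T\ge Cd$ | Overtakes the identity at | Steps for cost $\le1$ |
|---|---|---|---|---|
| Identity | $d/T$ | $d/T$ | – | $d$ |
| Euler | at least $d$ | $d^4/T^3$ | $T\asymp d^{3/2}$ | $d^{4/3}$ |
| Heun, midpoint | at least $d$ | $d^6/T^5$ | $T\asymp d^{5/4}$ | $d^{6/5}$ |
| Classical RK4 | at least $d$ | $d^{10}/T^9$ | $T\asymp d^{9/8}$ | $d^{10/9}$ |

For $T\le d$, our lower bounds allow arbitrary step sizes and separately tuned, bounded coefficients at each step. In this range the identity is minimax optimal, up to a constant, among explicit Runge–Kutta predictors with a fixed number of stages.

## 2 The Cost of a Predicted Step

Fix $0<\sigma_{\min}<\sigma_{\max}$ and let $S=[\sigma_{\min}/2,2\sigma_{\max}]$. Let $\mathcal P_d$ be the set of probability measures on $\{|y|\le2\sqrt d\}$. It contains every distribution on $[-1,1]^d$.

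### 2.1 Explicit Predictors

Fix a number of stages $K$ and a bound $A\ge1$.

**Definition 2.1.** An *admissible predictor* from $\sigma$ to $\sigma'=\sigma-h$ is a map $F(x)=x_{K+1}$, where
$$x_i=x+h\sum_{j<i}a_{ij}V_{\sigma_j}(x_j),\qquad \sigma_j=\sigma-c_jh,\qquad 1\le i\le K+1, \tag{2}$$
with $|a_{ij}|\le A$ and $c_j\in[0,1]$. We write $b_j=a_{K+1,j}$ and $\bar b=\sum_jb_j$. The predictor is *consistent* if $\bar b=1$. The coefficients may depend on $\mu$ and on the step, but not on $x$.

The identity is the case $b_j=0$ for all $j$.

**Definition 2.2.** A *non-degenerate method of order $q\ge1$* is a fixed admissible choice of coefficients with $c_i=\sum_ja_{ij}$, classical Runge–Kutta order $q$, and $\sum_jb_jc_j^q\ne1/(q+1)$.

**Example 2.1.** Euler's method, Heun's method, the midpoint method and classical RK4 have $q=1,2,2,4$ and $\sum_jb_jc_j^q=0,\frac12,\frac14,\frac5{24}$. All four are non-degenerate.

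Positive constants $c,C,d_0$ may depend on $S,K,A$ and on the method when one is fixed. They never depend on $d$, $T$ or $\mu$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

### 2.2 Incremental and Total Cost

Let $D(p\|p')=\mathbb E_{p'}|\nabla\log p-\nabla\log p'|^2$. With their choice of velocity scaling, Williams et al. assign a step the cost $\sigma'^2D(p_{\sigma'}\|F^\sharp p_\sigma)$. When $F$ is a diffeomorphism, a change of variables turns this into
$$\mathcal L(\sigma,\sigma')=\sigma'^2\,\mathbb E_{p_\sigma}\big|(\nabla F)^{-\top}\nabla\log G\big|^2,\qquad G(x)=\frac{p_{\sigma'}(F(x))\,|\det\nabla F(x)|}{p_\sigma(x)}. \tag{3}$$

We use (3) for every admissible $F$, so the lower bounds do not rest on excluding non-invertible maps. Since $F$ is analytic, the integrand is defined almost everywhere unless $\det\nabla F\equiv0$. In that case we set the cost to $\infty$. For product data, (3) is the sum of the costs of the factors.

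A *$T$-step schedule* is a decreasing sequence in $S$ with at most $T$ steps, starting at or above $\sigma_{\max}$ and ending at or below $\sigma_{\min}$. Its total cost $\mathcal L$ is the sum of (3) over its steps. The lower bounds thus cover schedules with exact endpoints. The schedules in the upper bounds overshoot the endpoints by $O(1/T)$.

## 3 Worst-Case Optimal Costs

### 3.1 The Identity Predictor

We begin with the benchmark.

**Proposition 3.1.** *Use the identity predictor. For all $d,T\ge1$ and $\mu\in\mathcal P_d$, some $T$-step schedule has $\mathcal L\le Cd/T$. For $\mu=\delta_0$, every $T$-step schedule has $\mathcal L\ge cd/T$.*

### 3.2 Tuned Predictors

**Theorem 3.2.** *For every $d\ge d_0$ there is $\mu_d\in\mathcal P_d$ with the following property. Take any $T\le d$, any $T$-step schedule, and any admissible predictor at each step. Then*
$$\mathcal L\ge c\,d/T.$$
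*If every step has $\bar b\ge1/2$, and in particular if every predictor is consistent, then*
$$\mathcal L\ge c\,d.$$

The distribution is fixed before $T$, the schedule and the coefficients are chosen. With $T=d$ steps, the identity traverses its diffusion path at bounded cost, while consistent predictors pay at least $cd$.

### 3.3 Predictors of a Fixed Order

**Theorem 3.3.** *Use a fixed non-degenerate method of order $q$ at every step.*

*(a) For every $d\ge d_0$ there is $\mu_d\in\mathcal P_d$ such that, for every $T\ge1$, every $T$-step schedule has*
$$\mathcal L\ge c\,d\,\min\{1,(d/T)^{2q+1}\}.$$

*(b) For every $d$, every $\mu\in\mathcal P_d$ and every $T\ge Cd$, some $T$-step schedule has*
$$\mathcal L\le C\,d\,(d/T)^{2q+1},$$
*and all its predictors are diffeomorphisms.*

For $d\ge d_0$ and $T\ge Cd$, the ratio of the method's worst-case optimal cost to that of the identity therefore has order $d^{2q+1}/T^{2q}$. The break-even point is $T\asymp d^{1+1/(2q)}$, which is superlinear in $d$ for every $q$.

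The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

### 3.4 Related Work

The cost is due to Williams et al. (2024). Chen et al. (2023) prove convergence of predictor–corrector samplers, and Huang et al. (2025) of Runge–Kutta samplers. Wainwright (2026) optimises schedules for a KL criterion.

The closest estimates concern displacement errors. Brosse and Dalalyan (2026) bound the local error of the Euler predictor for general data. Gao and Jiao (2026) show that the worst-case root mean square acceleration of (1) at one noise level has order $d^{5/4}/\sigma$. The cost (3) involves two spatial derivatives of the predictor. Moreover, an optimised schedule can step over a single bad noise level, so we need a bound for every step at once.

Xun and Price (2026) use random codebooks of unknown exponential size to prove that sampling from approximate scores needs $\widetilde\Omega(\sqrt d)$ queries. Biroli et al. (2024) study the underlying collapse onto one codeword. Gao and Jiao also use mixtures of a Gaussian and point masses to create large posterior covariances. Our construction builds on these ideas. The new steps are the limit of $G$ near a codeword, the proof that no consistent explicit method makes that limit constant, and uniformity over steps and coefficients.

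Proposition 3.1 is a short consequence of the relative de Bruijn identity (Verdú, 2010). Theorem 3.3(b) uses complex reweighting of the posterior, as in Gao and Jiao, and the covariance identity used by Benton et al. (2024).

## 4 A Hard Distribution

### 4.1 A Codebook with Zipf Weights

Work in $\mathbb R^k$. Let $\gamma=\mathcal N(0,I)$, $\mathbb B=\{|y|\le2\sqrt k\}$ and $\iota(\sigma)=\frac12\log(1+\sigma^{-2})$. Fix $0<\iota_-<\min_S\iota$ and $\iota_+>\max_S\iota$. Let $\Pi$ be a Poisson process of *atoms* $(w,y)$ with intensity
$$\frac{dw}{kw^2}\,\gamma(dy)\quad\text{on}\quad[e^{-k\iota_+},e^{-k\iota_-}]\times\mathbb B.$$
Define
$$\nu=\frac1M\Big(\gamma|_{\mathbb B}+\sum_{(w,y)\in\Pi}w\,\delta_y\Big), \tag{4}$$
where $M$ is the normalising constant. Note that $\mathbb EM\le1+\iota_+$. The expected mass is spread evenly over $\log w$, so some atoms are emerging from the Gaussian background at every noise level.

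### 4.2 The Scalar Model

Appendix B.3 shows that, near an emerging atom, the predictor acts on the atom's posterior log-odds as a Runge–Kutta step for $\dot u=f(u)$. Here
$$f(u)=\frac{e^u}{1+\lambda e^u},\qquad\lambda\in\{0,1\}.$$
The case $\lambda=1$ arises when $h\asymp1/k$, and $\lambda=0$ when $h\gg1/k$. Given $\theta_1,\dots,\theta_K\ge0$, define
$$U_i(u)=u+\sum_{j<i}a_{ij}\theta_jf(U_j(u)),\qquad\Phi=U_{K+1},\qquad\mathcal G(u)=\frac{\Phi'(u)f(u)}{f(\Phi(u))}. \tag{5}$$
If $\Phi$ were an exact flow map, $\mathcal G$ would equal one. The exact flow has a complex branch point, which an explicit method cannot reproduce.

**Lemma 4.1.** *(a) If $\sum_jb_j\theta_j\ne0$, then $\mathcal G$ is not constant on $\mathbb R$.*

*(b) Take a non-degenerate method of order $q$, $\lambda=1$ and all $\theta_j=\theta$. There are $u_0\in\mathbb R$ and $\chi\ne0$ with $(\log\mathcal G)'(u_0)=\chi\theta^{q+1}+O(\theta^{q+2})$ as $\theta\to0$.*

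### 4.3 The Cost of One Step

**Proposition 4.2.** *Fix $\varepsilon>0$. There are $c,h_0>0$, depending also on $\varepsilon$, such that for all large $k$ some realisation $\nu_k$ of (4) has the following properties.*

*(a) Every admissible step with $\bar b\ge1/2$ and $\varepsilon/k\le h\le h_0$ costs at least $chk$.*

*(b) If a non-degenerate method of order $q$ is fixed in advance and $\varepsilon$ is small enough, every step of that method with $h\le\varepsilon/k$ costs at least $c(hk)^{2q+2}$.*

Two one-dimensional distributions handle the remaining steps. Let $\varrho=\frac12(\delta_{-1}+\delta_1)$.

**Lemma 4.3.** *(a) For the data $\delta_0$ on $\mathbb R$, every sufficiently short admissible step with $\bar b\le1/2$ costs at least $ch^2$.*

*(b) For the data $\delta_0\otimes\varrho$ and any $h_0>0$, the costs of admissible steps with $h\ge h_0$ are bounded away from zero.*

The distribution in Theorems 3.2 and 3.3(a) is
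$$\mu_d=\nu_k\otimes\varrho^{\otimes k}\otimes\delta_0^{\otimes(d-2k)},\qquad k=\lfloor d/3\rfloor. \tag{6}$$
On its support $|y|^2\le5k$, so $\mu_d\in\mathcal P_d$.

## 5 Discussion

Williams et al. recommend the identity-based cost for images because it is cheaper to evaluate. Our results show that, for $T\le d$, it also has the best worst-case order available from any admissible predictor. This does not conflict with their CIFAR-10 measurements, but it shows that the observed benefit of prediction depends on the data.

The theorems concern the cost (3), and make no claim about FID or the final sampling error. They do not cover multistep methods or state-dependent step sizes. We have not tracked how the constants depend on the noise range or on $K$. For consistent predictors with $T<Cd$ we prove only a lower bound.

## References

- Benton, J., De Bortoli, V., Doucet, A. and Deligiannidis, G. (2024). Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*.
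- Biroli, G., Bonnaire, T., De Bortoli, V. and Mézard, M. (2024). Dynamical regimes of diffusion models. *Nature Communications*.
- Brosse, N. and Dalalyan, A. S. (2026). Universal local error and realized amplification for the first-order EDM predictor. arXiv:2610.10190.
- Chen, S., Chewi, S., Lee, H., Li, Y., Lu, J. and Salim, A. (2023). The probability flow ODE is provably fast. arXiv:2305.11798.
- Corless, R., Gonnet, G., Hare, D., Jeffrey, D. and Knuth, D. (1996). On the Lambert $W$ function. *Advances in Computational Mathematics*.
- Gao, Y. and Jiao, Y. (2026). Distribution-free regularity bounds for diffusion models. arXiv:2612.37978.
- Huang, D. Z., Huang, J. and Lin, Z. (2025). Fast convergence for high-order ODE solvers in diffusion probabilistic models. arXiv:2506.13061.
- Karras, T., Aittala, M., Aila, T. and Laine, S. (2022). Elucidating the design space of diffusion-based generative models. *NeurIPS*.
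- Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.
- Song, Y., Sohl-Dickstein, J., Kingma, D., Kumar, A., Ermon, S. and Poole, B. (2021). Score-based generative modeling through stochastic differential equations. *ICLR*.
- Verdú, S. (2010). Mismatched estimation and relative entropy. *IEEE Transactions on Information Theory*.
- Wainwright, M. J. (2026). Denoising growth complexity: Data geometry and certified schedules for diffusion sampling. arXiv:2607.26285.
- Williams, C., Campbell, A., Doucet, A. and Syed, S. (2024). Score-optimal diffusion schedules. *NeurIPS*. arXiv:2412.07877.
- Xun, Z. and Price, E. (2026). Query lower bounds for diffusion sampling. arXiv:2604.10857.

## A Analysis of the Upper Bounds

Let $X=Y+\sigma Z$, with $Y\sim\mu$ and $Z$ an independent standard Gaussian. Let $m$ and $\Sigma$ be the mean and covariance of $Y$ given $X=x$. Then
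$$V_\sigma=(m-x)/\sigma,\qquad\nabla V_\sigma=\sigma^{-3}\Sigma-\sigma^{-1}I. \tag{7}$$
The derivatives of $V$ in $(x,\sigma)$ are polynomials in $x$, $1/\sigma$ and posterior moments. Since $|Y|\le2\sqrt d$, each derivative of fixed order is at most $C(d+|x|)^C$, uniformly over $\mathcal P_d$. We call this the *polynomial bound*.

### A.1 Proof of Proposition 3.1

For $\delta_0$ on $\mathbb R$, any admissible predictor is linear, $F(x)=\alpha x$, and
$$\mathcal L(\sigma,\sigma')=\Big(\frac{\alpha\sigma}{\sigma'}-\frac{\sigma'}{\alpha\sigma}\Big)^2. \tag{8}$$
For $\alpha=1$ this is at least $ch^2$. Summing over coordinates and applying Cauchy–Schwarz over the steps gives the lower bound.

By (7), any one identity step costs at most $Cd$. We may therefore assume that $T$ exceeds a constant. Put $P_t=p_{\sqrt t}$, $\Delta=(\sigma_{\max}^2-\sigma_{\min}^2)/(T-1)$ and $H(t)=\mathrm{KL}(P_t\|P_{t-\Delta})$. Both arguments of $H$ solve the heat equation, so integration by parts gives the relative de Bruijn identity
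$$H'(t)=-\tfrac12D(P_{t-\Delta}\|P_t).$$
For $t\ge\sigma_{\min}^2$, data processing gives
$$0\le H(t)\le\mathrm{KL}\big(\mathcal N(0,tI)\,\|\,\mathcal N(0,(t-\Delta)I)\big)\le Cd\Delta^2.$$

Use the noise variances $\sigma_{\max}^2+(U-i)\Delta$, $0\le i\le T$, with $U$ uniform on $[0,1]$. The expected total cost is at most
$$\frac C\Delta\int_{\sigma_{\min}^2}^{\sigma_{\max}^2+\Delta}-H'(t)\,dt\le Cd\Delta.$$
Some value of $U$ does at least as well as the average. ∎

### A.2 A Uniform Expansion in the Step Size

Put $R_0=2+6\sigma_{\max}$, so that $\mathbb P(|X|>R_0\sqrt d)\le e^{-2d}$ for $\sigma\in S$. At a point $(x,\sigma)$ define
$$\rho=\|\Sigma\|,\qquad v^2=\operatorname{Var}(|Y-x|^2\mid X=x),\qquad\Gamma=\frac{1+\rho+v}{\sqrt d}.$$
Always $\rho\le4d$. If $|x|\le R_0\sqrt d$, then $\Gamma\le C\sqrt d$.

**Lemma A.1.** *Fix a method of order $q$. Let $\mu\in\mathcal P_d$, $\sigma\in S$ and $0\le h\le c/d$. Then $\|\nabla F-I\|\le1/2$ everywhere. For $|x|\le R_0\sqrt d$,*
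$$\nabla\log G(x)=(hd)^{q+1}\big(\Xi(x)+O(hd\,\Gamma)\big),$$
*where $\Xi(x)$ does not depend on $h$ and $|\Xi(x)|\le C\Gamma$.*

*Proof.* The first claim follows from (2) and $\|\nabla V\|\le Cd$.

The exact flow has $G=1$. The map $F$ agrees with it through order $h^q$, and both are analytic in $(x,h)$. Hence $\nabla\log G$ vanishes to order $q+1$ at $h=0$. By Cauchy's estimates, it suffices to extend it holomorphically to $|h|\le c/d$ with the bound $C\Gamma$.

*Complex posteriors.* Let $\pi$ be the posterior at $(x,\sigma)$. Take complex $\tilde x,\tilde\sigma$ with $\sqrt d\,|\tilde x-x|$ and $d\,|\tilde\sigma-\sigma|$ below a small constant. The posterior continues to the complex measure $\tilde\pi=e^L\pi/\pi(e^L)$, where
$$L(y)=y\cdot(\tilde x/\tilde\sigma^2-x/\sigma^2)-\tfrac12|y|^2(\tilde\sigma^{-2}-\sigma^{-2}),\qquad|L|\le\tfrac14.$$
Here and below, dot products of complex vectors are bilinear. We have $|d\tilde\pi/d\pi|\le2$, so $|V|\le C\sqrt d$ in this region. By induction, all stages and $F(x)$ stay in the region when $|h|\le c/d$.

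Standard deviations under $\pi$ satisfy
$$\operatorname{sd}(|Y|^2)\le v+C\sqrt{d\rho},\qquad\operatorname{sd}(L)\le C(v+\sqrt{d\rho})/d.$$
The mean $\tilde m$ of $\tilde\pi$ obeys $\tilde m-m=\operatorname{Cov}_\pi(Y,e^L)/\pi(e^L)$. Therefore
$$|\tilde m-m|\le C\sqrt\rho\,\operatorname{sd}(L)\le C\min\{\Gamma,\sqrt\rho\}.$$
With $\tilde Y=Y-\tilde m$, we get $\pi(|e\cdot\tilde Y|^2)\le C\rho|e|^2$ for all $e\in\mathbb C^d$. By (7), $\|h\nabla V\|\le C|h|(1+\rho)$. So, for small $c$, the matrices $\nabla x_i$ and $(\nabla F)^{-1}$ equal $I+O((1+\rho)/d)$ in operator norm.

*The score terms.* Write
$$\nabla\log G=\big[(\nabla F)^\top\nabla\log p_{\sigma'}(F)-\nabla\log p_\sigma(x)\big]+\nabla\log\det\nabla F.$$
By (7) and the preceding bounds, the bracket is $O(\Gamma)$.

*The determinant.* In a unit direction $e$, the last term equals $\operatorname{tr}((\nabla F)^{-1}\partial_e\nabla F)$. The derivative of $\Sigma$ is $\sigma^{-2}$ times the third central posterior moment. Differentiate (2) twice and use cyclicity of the trace. The result is a sum of boundedly many terms
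$$O(|h|)\;\tilde\pi\big[(\tilde Y^\top J\tilde Y)(\tilde Y\cdot e')\big].$$
Here $\tilde\pi$ is the posterior at a stage, $|e'|\le C$, and either $J=I$ or $\|J\|\le C(1+\rho)/d$.

In the second case, $|\tilde Y|\le C\sqrt d$ bounds the term by $C(1+\rho)/\sqrt d$. In the first case, $\tilde\pi(\tilde Y)=0$ lets us subtract any constant from $\tilde Y\cdot\tilde Y$. We replace it by $|Y|^2-2\tilde m\cdot Y$, centred under $\pi$. Cauchy–Schwarz then bounds the term by $Cd^{-1}(v+\sqrt{d\rho})\sqrt\rho\le C\Gamma$. ∎

### A.3 Proof of Theorem 3.3(b)

Let $h\le c/d$. By Lemma A.1, $F$ is a diffeomorphism with $\|(\nabla F)^{-1}\|\le2$. For $|x|>R_0\sqrt d$, Taylor's theorem and the polynomial bound give $|\nabla\log G|\le Ch^{q+1}(d+|x|)^C$. By the Gaussian tail, this region contributes at most $Ch^{2q+2}$ to (3).

Also $\mathbb Ev^2\le\operatorname{Var}(\sigma^2|Z|^2)=2\sigma^4d$. Lemma A.1 therefore yields
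$$\mathcal L(\sigma,\sigma-h)\le C(hd)^{2q+2}\big(1+d^{-1}\mathbb E\|\Sigma\|_F^2\big).$$

The posterior covariance identity (Benton et al., 2024, Lemma 1, written in our parametrisation) states that
$$\frac d{d\sigma}\mathbb E\operatorname{tr}\Sigma=2\sigma^{-3}\,\mathbb E\|\Sigma\|_F^2.$$
Since $0\le\operatorname{tr}\Sigma\le4d$, we obtain $\int_S\mathbb E\|\Sigma\|_F^2\,d\sigma\le Cd$.

Take $h=(\sigma_{\max}-\sigma_{\min})/(T-1)$ and the levels $\sigma_{\max}+(U-i)h$, $0\le i\le T$, with $U$ uniform on $[0,1]$. The expected total cost is at most $C(hd)^{2q+2}/h\le Cd(d/T)^{2q+1}$. ∎

## B Analysis of the Lower Bounds

We use two facts about a Poisson process $\Pi$ with finite intensity $\mathsf n$ (Last and Penrose, 2017, Theorems 4.1 and 18.7). For nonnegative $\psi$ and bounded $Z$, the *Mecke formula* and the *Poincaré inequality* read
$$\mathbb E\sum_{a\in\Pi}\psi(a,\Pi)=\int\mathbb E\,\psi(a,\Pi+\delta_a)\,\mathsf n(da),$$
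$$\operatorname{Var}Z(\Pi)\le\int\mathbb E\big(Z(\Pi+\delta_a)-Z(\Pi)\big)^2\,\mathsf n(da).$$

### B.1 Proof of Lemma 4.1

(a) Put $\beta=\sum_jb_j\theta_j$. Near $u=-\infty$, $\Phi-u$ is a power series in $e^u$ with leading term $\beta e^u$. So $\mathcal G\to1$ there. If $\mathcal G$ is constant, then $\Phi'/f(\Phi)=1/f(u)$. Integrating, and fixing the constant at $-\infty$, gives
$$\lambda\Phi-e^{-\Phi}=\lambda u-e^{-u}+\beta. \tag{9}$$

If $\lambda=0$, then $\Phi$ is entire and $e^{-\Phi}=e^{-u}-\beta$. The right side has a complex zero and the left side has none, a contradiction.

If $\lambda=1$, put $y=e^{-u}$ and $\zeta_i=e^{-U_i}$. Then
$$\zeta_i=y\exp\Big(-\sum_{j<i}\frac{a_{ij}\theta_j}{1+\zeta_j}\Big).$$
Removing a closed countable set from a planar domain leaves it connected. By induction, each $\zeta_i$ is therefore single-valued and holomorphic in $y$ outside a closed countable set. Let $N$ be this set for $\zeta=\zeta_{K+1}$.

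For $y>0$, (9) says that $\zeta=W(\psi(y))$, where $\psi(y)=e^{-\beta}ye^y$ and $W$ is the principal Lambert function. This function is holomorphic on the disc of radius $1/e$ and has a square-root branch point at $-1/e$ (Corless et al., 1996).

Follow the real segment from $0$ to $-1$, and then the curve $y=-t\cot t+it$ for $0<t<\pi$. Along this path $ye^y$ is real and nonpositive, and runs from $0$ to $-\infty$. Stop at the first point $y_0$ with $\psi(y_0)=-1/e$. Since $\beta\ne0$, we have $y_0\ne-1$, so $\psi'(y_0)\ne0$.

By the identity theorem, $\zeta=W\circ\psi$ near the path before $y_0$, off $N$. Choose a small circle about $y_0$ that avoids $N$. Continuation round this circle changes the branch of $W\circ\psi$ but returns $\zeta$ to itself. This is a contradiction.

(b) The function $\log\mathcal G$ is analytic in $(y,\theta)$ near $(0,0)$. It is $O(\theta^{q+1})$ because the method has order $q$. From $U_j=u+c_j\theta+O(y)$ we get $\Phi=u+\theta-\theta y\sum_jb_je^{-c_j\theta}+O(y^2)$. Hence
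$$\log\mathcal G=\theta y\Big(\sum_jb_je^{-c_j\theta}-\int_0^1e^{-t\theta}dt\Big)+O(y^2).$$
The coefficient of $y\theta^{q+1}$ is $\frac{(-1)^q}{q!}\big(\sum_jb_jc_j^q-\frac1{q+1}\big)\ne0$. Any sufficiently large $u_0$ therefore works. ∎

### B.2 The Background Is Nearly Constant

In Sections B.2–B.4 the data are (4). Steps start at $\sigma\in S$ and are short, but need not end in $S$.

Let $\phi_\sigma$ and $g_\sigma$ be the densities of $\mathcal N(0,\sigma^2I)$ and $\mathcal N(0,(1+\sigma^2)I)$. Put $\ell_\sigma(x,y)=\phi_\sigma(x-y)/g_\sigma(x)$. Then $p_\sigma=g_\sigma B_\sigma/M$, where
$$B_\sigma(x)=\int_{\mathbb B}\ell_\sigma(x,y)\,\gamma(dy)+\sum_{\Pi}w\,\ell_\sigma(x,y).$$
The measure $Q_{x,\sigma}=\ell_\sigma(x,\cdot)\gamma$ is the Gaussian $\mathcal N\big(\frac x{1+\sigma^2},\frac{\sigma^2}{1+\sigma^2}I\big)$. Define
$$\kappa=\frac1{\sigma^2(1+\sigma^2)},\qquad\xi=\frac1{\sigma^2}\Big(y-\frac x{1+\sigma^2}\Big),\qquad e_\xi(z)=e^{\xi\cdot z-\kappa z\cdot z/2}.$$
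Under $Q_{x,\sigma}$ we have $\xi\sim\mathcal N(0,\kappa I)$. Direct calculation gives
$$\ell_\sigma(x+z,y)=\ell_\sigma(x,y)\,e_\xi(z),\qquad\log\ell_\sigma(x,y)=k\iota(\sigma)+\frac{|y|^2}2-\frac{|\xi|^2}{2\kappa}. \tag{10}$$

For fixed $R$ and an entire function $\varphi$ on $\mathbb C^k$, let
$$\|\varphi\|_*=\sup_{|z|\le R/\sqrt k}\Big(\sqrt k\,|\nabla\varphi(z)|+\|\nabla^2\varphi(z)\|_F+|\operatorname{tr}\nabla^2\varphi(z)|\Big).$$

**Lemma B.1.** *Let $k\to\infty$ and let $\sigma$ converge to a point of $S$. Let $x$ be independent of $\Pi$, with $|x|^2/k\to1+\sigma^2$ in probability. Then $B_\sigma(x)\to\bar B:=1+\iota_+-\iota(\sigma)$ in probability. For each $R$, $\|B_\sigma(x+\cdot)\|_*$ is bounded in probability.*

*Proof.* Condition on $x$, and write $Q=Q_{x,\sigma}$, $\ell=\ell_\sigma(x,y)$ and $\omega=w\ell$. The pairs $(\omega,y)$ form a Poisson process with intensity
$$\frac{d\omega}{k\omega^2}\,Q(dy)\quad\text{on}\quad y\in\mathbb B,\quad\ell e^{-k\iota_+}\le\omega\le\ell e^{-k\iota_-}. \tag{11}$$
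Each contributes $\omega e_\xi(z)$ to $B_\sigma(x+z)$. On $\mathbb B$ we have $|\xi|\le C\sqrt k$ and $\|e_\xi\|_*\le Ck$.

Under $Q$, both $|y|^2/k$ and $|\xi|^2/(\kappa k)$ concentrate at one. By (10), outside a set of $Q$-measure $e^{-ck}$, we have $y\in\mathbb B$ and the range of $\omega$ contains $[k^{-2},k^2]$.

*Atoms with $\omega>1/k$.* Their expected number is at most one. The probability that any has $\omega>t/k$ is at most $1/t$. Their values of $\omega$ therefore sum to $O_P(1/k)$, and they contribute $O_P(1)$ to the seminorm.

*The mean of the rest.* The Gaussian part plus the mean contribution of the remaining atoms equals
$$\int\Big(1+\iota_+-\frac{\log(k\ell)}k\Big)e_\xi(z)\,Q(dy),$$
up to an error from the exceptional set. By Cauchy–Schwarz, that error and its first two derivatives are exponentially small for $|z|\le R/\sqrt k$. Since $e_\xi(z)Q=Q_{x+z,\sigma}$, (10) shows that the integral is a polynomial
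$$\bar B+o(1)+k^{-1}(C_1\,x\cdot z+C_2\,z\cdot z),$$
with $C_1,C_2$ bounded and the $o(1)$ term independent of $z$. Its seminorm is $O(1)$.

*The fluctuation of the rest.* Let $\varphi(\xi)$ be any of $1$, $\xi/\sqrt k$, $\xi\xi^\top/k$ and $|\xi|^2/k$. The centred sum of the tensors $\omega\,\varphi(\xi)\otimes\xi^{\otimes n}$ has mean squared Euclidean norm at most
$$C(Ck)^n\int_0^{1/k}\omega^2\,\frac{d\omega}{k\omega^2}=\frac{C(Ck)^n}{k^2}.$$
Expanding the exponential, the centred sum of $\omega\,\varphi(\xi)e^{\xi\cdot z}$ has expected supremum norm over $|z|\le R/\sqrt k$ at most
$$\frac Ck\sum_n\frac{(CR)^n}{n!}=O(1/k).$$
Finally, $\nabla e_\xi=(\xi-\kappa z)e_\xi$ and $\nabla^2e_\xi=((\xi-\kappa z)^{\otimes2}-\kappa I)e_\xi$. The fluctuation thus has value $O_P(1/k)$ and seminorm $O_P(1)$. ∎

### B.3 The Effect of One Atom

For a given step and $\tau>0$, let
$$E_\tau=\big\{x:\ \|\nabla F\|\le1/\tau,\ \ \|(\nabla F)^{-1}\|\le1/\tau,\ \ |\nabla\log G|\ge\tau\sqrt k\big\}.$$
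On this set the integrand in (3) is at least $\tau^4k$.

**Lemma B.2.** *Consider a sequence of admissible steps with $k\to\infty$, $h\to0$ and $\bar b\ge1/2$. Suppose that $\sigma$ and the coefficients converge, and that $\vartheta:=hk\sigma\kappa\to\theta\in(0,\infty]$. Then, along a subsequence and for some $\tau>0$,*
$$\liminf h^{-1}\,\mathbb E\,g_\sigma(E_\tau)>0.$$
*If $\theta<\infty$, form (5) with $\lambda=1$ and $\theta_j=\theta$. For any real $u_*$ with $\Phi'(u_*)\neq0$, one may take any positive*
$$\tau<\min\big\{1,\ |\Phi'(u_*)|,\ |\Phi'(u_*)|^{-1},\ \sqrt\kappa\,|\mathcal G'(u_*)/\mathcal G(u_*)|\big\}. \tag{12}$$

*Proof.* **Step 1: coordinates for an atom.** Draw $x\sim g_\sigma$ independently of $\Pi$. For Gaussian data $\gamma$ the stages would be $\alpha_ix$, with scalars $\alpha_i=1+O(h)$. Set $x_0=x$, $\alpha_0=1$, $\sigma_0=\sigma$ and $\sigma_{K+1}=\sigma'$. For $0\le i\le K+1$, let $\ell_i,Q_i,\xi_i,\kappa_i$ be the quantities of Section B.2 at $(\alpha_ix,\sigma_i)$, and let $B_i(z)=B_{\sigma_i}(\alpha_ix+z)$.

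Let $\bar\ell$ and $\bar Q$ be the averages of the $\ell_i$ and of the $Q_i$. Put $r_i=\ell_i/\bar\ell\in[0,K+2]$. Under $y\sim\bar Q$, each $r_i$ has mean one. Pass to a subsequence along which the law of $r$ converges. Since $\mathbb E\sum_jb_jr_j=\bar b\ge1/2$, the support of the limit contains a point $r^*$ with $\sum_jb_jr_j^*\ne0$.

Assign each atom $(w,y)$ a coordinate $u$ as follows.

- If $\theta<\infty$, write $w\bar\ell=\bar Be^u$, and set $\lambda=1$ and $\theta_j=\theta$. Here $\mathrm{KL}(Q_i\|Q_j)=O_P(h^2k)\to0$, so $r^*=(1,\dots,1)$.
- If $\theta=\infty$, write $w\bar\ell=\bar Be^u/\vartheta$, and set $\lambda=0$ and $\theta_j=r_j^*$.

In both cases Lemma 4.1(a) gives a real $u_*$ with $\mathcal G(u_*)\mathcal G'(u_*)\ne0$. Fix any such $u_*$, and fix $\tau$ as in (12).

Write $\xi=\xi_0$. We have $\xi_i-\xi=O(h\sqrt k)$ whenever $|x|,|y|=O(\sqrt k)$. By Lemma B.1 and Gaussian concentration under each $Q_i$, the following limits hold in probability, with $y\sim\bar Q$:
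$$\frac{|x|^2}k\to1+\sigma^2,\quad\frac{|\xi|^2}k\to\kappa,\quad\frac{x\cdot\xi}k\to0,\quad B_i(0)\to\bar B,\quad h\|B_i\|_*\to0. \tag{13}$$

**Step 2: a deterministic limit.** Take any sequence of configurations satisfying (13). Add to each an atom at $y$, with $(u,r)\to(u_*,r^*)$. We show that $x\in E_\tau$ eventually, for the enlarged data.

Put $\eta=\xi/|\xi|^2$, and let $P$ be the orthogonal projection onto $\xi$. Start the predictor at $x+s\eta$, with $s$ in a small complex disc. Below, $U_i$, $\Phi$ and their derivatives are evaluated at $u_*+s$, and all estimates are uniform in $s$. Take $R$ larger than $1+\sup_{i,s}|U_i-u_*|/\sqrt\kappa$.

Call a matrix *negligible* if its Frobenius norm and its trace tend to zero. Write $\simeq$ for equality up to such a matrix. Examples are $o(1/k)I$ and matrices of bounded rank and vanishing norm. Negligible matrices remain so under multiplication by each other, by $P$, and by bounded scalars.

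We claim that $z_i:=x_i-\alpha_ix$ and $\nabla x_i$ satisfy
$$z_i=(U_i-u_*)\eta+o(k^{-1/2}),\qquad\nabla x_i\simeq\Big(\alpha_i-\frac{U_i-u_*-s}k\Big)I+(U_i'-1)P. \tag{14}$$
This is clear for $i=1$. Suppose it holds at stage $j$. The new atom adds
$$H_j=w\ell_j\exp(\xi_j\cdot z_j-\kappa_jz_j\cdot z_j/2)$$
to $B_j=B_j(z_j)$. Since $hk$ is bounded below, (13) gives $B_j\to\bar B$. Also $\xi_j\cdot z_j\to U_j-u_*$. So $B_j+H_j\to\bar B(1+\lambda e^{U_j})$, which is nonzero on a small disc. In both cases of Step 1,
$$\frac{\vartheta H_j}{B_j+H_j}\to\theta_jf(U_j),\qquad\frac{\vartheta H_jB_j}{(B_j+H_j)^2}\to\theta_jf'(U_j).$$

Put $\beta_j=\sigma_j/(1+\sigma_j^2)$ and $\tilde\xi=\xi_j-\kappa_jz_j=\xi+o(\sqrt k)$. At $x_j$,
$$V_{\sigma_j}=-\beta_jx_j+\sigma_j\frac{\nabla B_j+H_j\tilde\xi}{B_j+H_j},$$
$$\nabla V_{\sigma_j}=-\beta_jI+\sigma_j\bigg[\frac{\nabla^2B_j+H_j(\tilde\xi\tilde\xi^\top-\kappa_jI)}{B_j+H_j}-\frac{(\nabla B_j+H_j\tilde\xi)^{\otimes2}}{(B_j+H_j)^2}\bigg].$$
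Multiply by $h$. By (13), the terms containing derivatives of $B_j$ become $o(k^{-1/2})$ in the first line and negligible in the second. Thus
$$hV_{\sigma_j}=-h\beta_j\alpha_jx+\theta_jf(U_j)\,\eta+o(k^{-1/2}),$$
$$h\nabla V_{\sigma_j}\simeq-\Big(h\beta_j+\frac{\theta_jf(U_j)}k\Big)I+\theta_jf'(U_j)P.$$
Insert these into (2) and its derivative. Using (5) and $\alpha_i=1-h\sum_ja_{ij}\beta_j\alpha_j$, we obtain (14) by induction.

On a small enough disc $\Phi'\ne0$. Also $\det(I+J)\to1$ for negligible $J$. With $\alpha=\alpha_{K+1}$, (14) therefore gives
$$\|\nabla F-I-(\Phi'-1)P\|\to0,\qquad\alpha^{-k}\det\nabla F\to\Phi'\,e^{u_*+s-\Phi}.$$
Since $x\cdot\eta\to0$, we also have
$$\frac{p_{\sigma'}(F)}{p_\sigma(x+s\eta)}\cdot\frac{g_\sigma(x)}{g_{\sigma'}(\alpha x)}\to\frac{1+\lambda e^\Phi}{1+\lambda e^{u_*+s}}.$$
Up to a factor independent of $s$, the holomorphic continuation of $G(x+s\eta)$ thus converges uniformly to $\mathcal G(u_*+s)$. Derivatives converge too, so
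$$\eta\cdot\nabla\log G(x)\to\mathcal G'(u_*)/\mathcal G(u_*).$$
As $|\eta|\sim(\kappa k)^{-1/2}$, (12) gives $x\in E_\tau$ eventually.

**Step 3: counting atoms.** Step 2 applies to every convergent sequence. Hence there is $\epsilon_*>0$ such that, for large $k$, its conclusion holds whenever $(u,r)$ and the quantities in (13) are within $\epsilon_*$ of their limits. Call an atom *marked* if $|u-u_*|<\epsilon_*$.

The pairs $(w\bar\ell,y)$ have intensity (11), with $\bar\ell,\bar Q$ in place of $\ell,Q$. Under $Q_i$, the ratio $\bar\ell/\ell_i$ has mean one and is at least $1/(K+2)$. So $k^{-1}\log\bar\ell\to\iota(\sigma)$ in probability under $\bar Q$. Apart from a set of $(x,y)$ of vanishing probability, the restrictions in (11) therefore do not affect marked atoms. Their intensity is then within constant factors of $h\,du\,\bar Q(dy)$, and their expected number is $O(h)\to0$.

Apply the Mecke formula to the event that exactly one atom is marked and $x\in E_\tau$:
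$$\mathbb E\,g_\sigma(E_\tau)\ge\mathbb E_x\int_{\text{marked}}\mathbb P\big(\Pi\text{ has no marked atom},\ x\in E_\tau\text{ for }\Pi+\delta_a\ \big|\ x\big)\,\mathsf n(da).$$
The conditions from (13), and the absence of marked atoms in $\Pi$, hold with probability tending to one. The probability that $|r-r^*|<\epsilon_*$ stays bounded below, because $r^*$ lies in the support of the limit law. The right side is therefore at least a positive multiple of $h$. ∎

### B.4 Proof of Proposition 4.2

We first show that one codebook serves for all steps.

**Lemma B.3.** *There is $h_1>0$ such that, for each fixed $\tau>0$, with probability tending to one, all admissible steps with $h\le h_1$ satisfy*
$$g_\sigma(E_{\tau/2})\ge\mathbb E\,g_\sigma(E_\tau)-k^{-2}.$$

*Proof.* Let $\Psi$ be a product of Lipschitz cutoffs of the three quantities defining $E_\tau$, with $\mathbf 1_{E_\tau}\le\Psi\le\mathbf 1_{E_{\tau/2}}$. Define
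$$Z=\int_{|z|^2\le2k}\Psi\big(\sqrt{1+\sigma^2}\,z\big)\,\gamma(dz).$$
The omitted region has exponentially small measure. On the retained region, Markov's inequality gives $B_\sigma(x)\ge Q_{x,\sigma}(\mathbb B)\ge1/2$.

The value $\Psi(x)$ is computed from the scores and their first two derivatives at the points $(x_i,\sigma_i)$, $0\le i\le K+1$. It vanishes unless $\|(\nabla F)^{-1}\|\le2/\tau$. By the polynomial bound, $Z$ is therefore $k^C$-Lipschitz in $(\sigma,h,a_{ij},c_j)$, uniformly in $\Pi$.

Now add an atom $(w,y)$. At an original point $(x_i,\sigma_i)$, the posterior changes in total variation by at most $w\ell_{\sigma_i}(x_i,y)/B_{\sigma_i}(x_i)$. Since $|x_i-x|\le Ch\sqrt k$, the Gaussian likelihood of any point of $\mathbb B$ at $(x_i,\sigma_i)$ is within a factor $e^{Chk}$ of its likelihood at $(x,\sigma)$. The change in the posterior is thus at most $2e^{Chk}w\ell_\sigma(x,y)$.

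Propagating this through the stages with the polynomial bound, $\Psi(x)$ changes by at most $k^Ce^{Chk}w\ell_\sigma(x,y)$. Since $\int\ell_\sigma(x,y)g_\sigma(x)\,dx=1$, the value of $Z$ changes by at most $k^Ce^{Chk}w$. The Poincaré inequality gives
$$\operatorname{Var}Z\le k^{C}e^{Chk}\int_0^{e^{-k\iota_-}}w^2\,\frac{dw}{kw^2}\le k^Ce^{(Ch-\iota_-)k}.$$
The constant multiplying $h$ does not depend on $\tau$, so this is exponentially small for $h\le h_1$. Apply Chebyshev's inequality on a net of polynomial size in the step parameters, and then use the Lipschitz bound. ∎

*Part (a).* There are $\tau,h_0>0$ such that, for large $k$, every step in (a) has $\mathbb E\,g_\sigma(E_\tau)\ge\tau h$. Otherwise, counterexamples with $\tau=h_0=1/n$ and $k\ge n$ would have a subsequence contradicting Lemma B.2. We may assume $h_0\le h_1$.

With probability at least $1/2$, $M\le2(1+\iota_+)$. Choose a realisation with this property that satisfies Lemma B.3. For every measurable set $E$,
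$$M\,p_\sigma(E)\ge g_\sigma(E)-\gamma(\mathbb B^c)\ge g_\sigma(E)-e^{-k/2}. \tag{15}$$
Since $h\ge\varepsilon/k$, we get $p_\sigma(E_{\tau/2})\ge ch$. The cost is therefore at least $chk$.

*Part (b).* First take $h=\varepsilon/k$, so that $\vartheta\asymp\varepsilon$ uniformly in $\sigma$. By Lemma 4.1(b), for small $\varepsilon$, (12) holds with $u_*=u_0$ and $\tau=2c_*\varepsilon^{q+1}$. Here $c_*>0$ is independent of $\varepsilon$ and $\sigma$.

Lemma B.2 and the same subsequence argument give $\mathbb E\,g_\sigma(E_\tau)\ge c/k$ for all $\sigma\in S$ and large $k$. Choose the realisation above to satisfy Lemma B.3 for this $\tau$ as well. By (15), the set
$$E=E_{\tau/2}\cap\{|x|\le R_0\sqrt k\}$$
has $p_\sigma(E)\ge c/k$.

Apply Lemma A.1 in dimension $k$, with $\Gamma\le C\sqrt k$. On $E$ it gives $|\Xi|\ge(c_*-C\varepsilon)\sqrt k$, with $C$ independent of $\varepsilon$. Applying it again, for any $h\le\varepsilon/k$ and on the same set $E$,
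$$|\nabla\log G|\ge(c_*-2C\varepsilon)(hk)^{q+1}\sqrt k.$$
Take $\varepsilon<c_*/(4C)$. Since $\|\nabla F\|\le3/2$, the cost is at least $c(hk)^{2q+2}$. ∎

### B.5 Proof of Lemma 4.3

(a) In (8), $\alpha=1-\bar bh/\sigma+O(h^2)$. Hence $\alpha\sigma/\sigma'=1+(1-\bar b)h/\sigma+O(h^2)$, and the claim follows.

(b) Suppose that the costs of a sequence of such steps tend to zero. By compactness, pass to a limiting step. By (8), its multiplier for $\delta_0$ satisfies $|\alpha|=\sigma'/\sigma<1$.

Let $\mathcal R$ be the ring of functions that, for large $x$, are convergent power series in finitely many decaying exponentials $e^{-tx}$. A nonzero member of $\mathcal R$ is asymptotic to a nonzero multiple of $e^{-tx}$ for some $t\ge0$. So $r$ and $xr$ both lie in $\mathcal R$ only if $r=0$.

For the data $\varrho$ we have $V_\sigma(x)=(\tanh(x/\sigma^2)-x)/\sigma$. If $r\in\mathcal R$ and $t\in\mathbb R$, then $\tanh(tx+r)\in\mathcal R$. By induction on the stages, the limiting predictor satisfies $F-\alpha x\in\mathcal R$. In particular $F'\ne0$ for large $x$, and Fatou's lemma shows that $G$ is constant there.

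Replacing $F$ by $-F$ does not change $G$, so assume $\alpha=\sigma'/\sigma$. Write $F-1=\alpha(x-1)+r$ with $r\in\mathcal R$. Since $p_\sigma(x)\propto e^{-(x-1)^2/2\sigma^2}(1+e^{-2x/\sigma^2})$, constancy of $G$ means
$$\frac{(x-1)r}{\sigma\sigma'}+\frac{r^2}{2\sigma'^2}=\text{const}+\log F'+\log\frac{1+e^{-2F/\sigma'^2}}{1+e^{-2x/\sigma^2}}.$$
The right side lies in $\mathcal R$. Hence $xr\in\mathcal R$, and so $r=0$. The last logarithm is then constant, and it tends to zero. Thus $F/\sigma'^2=x/\sigma^2$, which gives $\alpha=\alpha^2$. This contradicts $0<\alpha<1$. ∎

### B.6 Proofs of Theorems 3.2 and 3.3(a)

Put $L=\sigma_{\max}-\sigma_{\min}$ and fix $\varepsilon\le L/8$. For Theorem 3.3, also take $\varepsilon$ small enough for Proposition 4.2(b). Use the distribution (6), and decrease $h_0$ so that Lemma 4.3(a) applies to $h\le h_0$.

Call a step *long* if $h\ge\varepsilon/k$. Costs add over the factors of (6). By Proposition 4.2(a) and Lemma 4.3, a long step therefore costs at least
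$$\begin{cases}cd&\text{if }h\ge h_0,\\ cdh&\text{if }h\le h_0\text{ and }\bar b\ge1/2,\\ cdh^2&\text{if }h\le h_0\text{ and }\bar b<1/2.\end{cases}$$
Since $h$ is bounded, every long step costs at least $cdh^2$, and at least $cdh$ when $\bar b\ge1/2$.

Suppose $T\le d$. Since $k\ge d/4$ for large $d$, the other steps have total length at most $4\varepsilon\le L/2$. The long steps thus have total length at least $L/2$. Cauchy–Schwarz gives $\mathcal L\ge cd/T$. If every step has $\bar b\ge1/2$, summing gives $\mathcal L\ge cd$. This proves Theorem 3.2.

Now fix a non-degenerate method of order $q$ and any $T$. If the long steps have total length at least $L/2$, then again $\mathcal L\ge cd$. Otherwise the remaining steps have total length at least $L/2$. Proposition 4.2(b) and Jensen's inequality then give
$$\mathcal L\ge c\,k^{2q+2}\sum_{h<\varepsilon/k}h^{2q+2}\ge c\,\frac{d^{2q+2}}{T^{2q+1}}.$$
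This proves Theorem 3.3(a). ∎
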